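# HYPERSPECTRAL SUPER-RESOLUTION WHEN NEITHER IMAGE IS IDENTIFIABLE: NEAR-SHARP RANK THRESHOLDS FOR BALANCED FORMATS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled canonical polyadic decomposition (CPD) fuses a hyperspectral image (HSI) and a multispectral image (MSI) into one high-resolution cube. Its published generic recovery guarantees require at least one image to have a unique CPD. We remove this requirement. Consider noiseless data with generic factors, an $I\times J$ scene, $k\ge3$ multispectral bands, $K>k$ hyperspectral bands, and downsampling by $d\ge4$ along each axis. Under a balance condition that every square image satisfies, the largest recoverable rank is the smaller of the number of HSI pixels and
$$\frac{IJ}{I+J}\Big(k+\frac{\min\{K-k,\,kd\}}{d^2}\Big),$$
up to an additive error bounded independently of the image size and of $K$. For large balanced images with $K<k(d+1)$, this includes ranks at which both images have infinitely many decompositions. For balanced images with $K\ge k+3$, we also find the threshold of the spatially blind criterion up to a bounded error. Finally, we show that some restriction on the aspect ratio is necessary for the formula to hold.

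***Index Terms***— Hyperspectral imaging, image fusion, coupled tensor decomposition, identifiability, vector bundles

## 1. INTRODUCTION

Spectral sensors trade spatial detail for spectral detail. An HSI has many bands and few pixels, and an MSI has the opposite profile. Hyperspectral super-resolution combines the two into a super-resolution image (SRI) that is fine in both respects.

Kanatsoulis, Fu, Sidiropoulos and Ma [1, 2] cast this task as a coupled CPD and proved that a generic SRI of small enough rank is recovered exactly. Their argument identifies the spatial factors from the MSI alone and then solves a linear system for the spectra. An argument of this kind must stop where the MSI loses uniqueness, so it cannot say how much the coupling itself contributes.

In this work, we analyze the two images jointly. For balanced formats with at least three MSI bands and a downsampling factor of at least four, we give a sufficient and a necessary condition on the rank. For fixed sensors, the two differ by a constant, while the threshold grows linearly with the side of the image. The threshold has two branches. On one of them, fusion succeeds although neither image can be decomposed uniquely. When the HSI has at least three more bands than the MSI, we also quantify the rank lost by the blind criterion of [1].

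## 2. PROBLEM STATEMENT AND BACKGROUND

Let the SRI be $\underline Y_S=[\![A,B,C]\!]=\sum_{f=1}^F a_f\otimes b_f\otimes c_f\in\mathbb R^{I\times J\times K}$. We observe
$$\underline Y_H=[\![P_1A,P_2B,C]\!]\in\mathbb R^{m\times n\times K},\qquad \underline Y_M=[\![A,B,P_MC]\!]\in\mathbb R^{I\times J\times k}.\tag{1}$$
Here $P_1,P_2,P_M$ are arbitrary fixed matrices of full row rank, and $(A,B,C)$ has a joint density. We write
$$p=I-m,\qquad q=J-n,\qquad l=K-k,\qquad Q=kJ-F.$$

The two criteria of [1], with $\lambda>0$ and $F$ columns in each factor, are
$$\min_{A,B,C}\ \|\underline Y_H-[\![P_1A,P_2B,C]\!]\|^2+\lambda\|\underline Y_M-[\![A,B,P_MC]\!]\|^2\tag{2}$$
and, when $P_1,P_2$ are unknown,
$$\min_{A,B,\tilde A,\tilde B,C}\ \|\underline Y_H-[\![\tilde A,\tilde B,C]\!]\|^2+\lambda\|\underline Y_M-[\![A,B,P_MC]\!]\|^2.\tag{3}$$
Their global minimizers are the exact fits. A criterion *recovers* the SRI if, almost surely, every minimizer yields $\underline Y_S$. It *fails* if, almost surely, the minimizers yield infinitely many different SRIs.

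**Uniqueness-Based Guarantees.** For $I\ge J\ge k$, Theorem 2 of [1], in the form proved in [2], gives recovery by (2) when $F\le\min\{2^{\lfloor\log_2(kJ)\rfloor-2},mn\}$. The first entry may be replaced by $\min\{I,(J-1)(k-1)\}$. The blind guarantee imposes such conditions on both images. These results rest on [3], and other single-tensor results [4, 5, 6, 7] can be substituted. The related theory of slab sampling also requires one uniquely decomposable subtensor [8]. Prévost et al. [9, Cor. V.3] allow a nonunique CPD, but only for $F\le\min\{m,n\}$. Further guarantees concern Tucker and block-term models [9, 10, 11].

**Challenges.** By parameter counting, the MSI has infinitely many decompositions once $F>kIJ/(I+J+k-2)$. The same holds for the HSI once $F>Kmn/(m+n+K-2)$. Above both values no single-tensor theorem can help, and one must show that each image removes the ambiguity of the other. A matching converse must also show that the SRI itself is ambiguous, which is stronger than ambiguity of its factors.

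## 3. PROPOSED APPROACH

### 3.1. Algebraic Preliminaries

A decomposition is *unique* if its rank-one terms are determined up to order. Our single-tensor benchmark is the following extension of a theorem of Strassen [4].

**Theorem 1** [5, Cor. 6.2] *If $I\ge J\ge k\ge4$ and $F\le kIJ/(I+J+k-2)-I$, a generic $I\times J\times k$ tensor of rank $F$ has a unique CPD.*

The proofs use vector bundles on a complex elliptic curve $\mathcal E$. The *slope* of a bundle is its degree divided by its rank, and slopes add under tensor products. A bundle is *semistable* if no subbundle has larger slope. We need five published facts.

- **(F1)** Semistable bundles of every rank and degree exist on $\mathcal E$. Semistability is open in families and is preserved by duals and tensor products [12, 13].
- **(F2)** Every bundle $V$ on $\mathcal E$ has $h^0(V)-h^1(V)=\deg V$. If $V$ is semistable of positive slope, then $H^1(V)=0$. If it is semistable of slope zero, then $H^1(V\otimes\xi)=0$ for all but finitely many line bundles $\xi$ of degree zero [12].
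- **(F3)** For a line bundle $\Lambda$ of degree $\rho\ge2$, the kernel of $H^0(\Lambda)\otimes\mathcal O\to\Lambda$ is semistable of slope $-\rho/(\rho-1)$ [14].
- **(F4)** For line bundles of degrees at least 2 and at least 3, the multiplication $H^0(\Lambda)\otimes H^0(\Lambda')\to H^0(\Lambda\otimes\Lambda')$ is onto (Mumford; see [14]).
- **(F5)** The span of $F\le(J-1)(k-1)$ general rank-one $J\times k$ matrices contains no other rank-one matrix, up to scale. This is a case of the trisecant lemma [15].

### 3.2. Degradation as Sampling

As in [9], a change of bases lets us assume that $P_1,P_2,P_M$ select the first $m,n,k$ coordinates. The data are then $kIJ+lmn$ entries of the SRI.

Two counts limit the rank. All the entries together must determine about $F(I+J)$ parameters. Also, the last $p$ rows of $A$ and the last $q$ rows of $B$ affect only $k(IJ-mn)$ entries. For $I=dm$ and $J=dn$, these counts give
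$$F^\star=\min\Big\{\frac{kIJ+lmn}{I+J},\ \frac{k(IJ-mn)}{p+q}\Big\}=\frac{IJ}{I+J}\Big(k+\frac{\min\{l,kd\}}{d^2}\Big).\tag{4}$$

### 3.3. Spectra on an Elliptic Curve

To show that (4) is nearly attained, we construct one point at which the Jacobian of (1) has the largest possible rank. We place the spectra $c_f$ on an elliptic curve. A few specially chosen rows of $A$ force every first-order ambiguity to move the spectra along that curve. The remaining Jacobian degenerates into five blocks, whose ranks follow from (F1) and (F2). One further row turns local uniqueness into global uniqueness. The curve is only a proof device: the conclusions concern unrestricted generic real factors.

Several steps adapt known ideas. Splitting a factor space comes from [4, 16], and degenerating by powers of a parameter comes from [17]. Passing from finitely many solutions to one by using extra observations is familiar in tensor completion [18]. A spare slab is combined with the trisecant lemma in [5].

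### 3.4. Identifiability Results

**Theorem 2** *For $k\ge3$ and $0<\eta\le1/2$ there is a constant $\gamma=\gamma(k,\eta)$ with the following property. Let $K>k$, $m\ge n$, $I=dm$ and $J=dn$, where $d\ge4$ is an integer.*

*(a) Criterion (2) recovers the SRI and its rank-one terms if $F\le mn$ and*
$$F\le\min\{F^\star,\ (k-1-\eta)J\}-\gamma\min\{d,n\}.$$

*(b) Criterion (2) fails if $F>\min\{mn,F^\star,kJ\}$. It also fails if $F>\max\{km,\ kJ-q/k\}$.*

Call the format *balanced* if $F^\star\le(k-1-\eta)J$. Every square format is balanced with $\eta=1/8$. More generally, a format is balanced for some $\eta$ whenever $I/J<(k-1)d/(k+d)$. For balanced formats the threshold is $\min\{mn,F^\star\}$ up to an error $O(\min\{d,n\})$. This error is bounded for fixed $d$, and it is $O(\sqrt J)$ uniformly in $d$ and $K$.

In units of $IJ/(I+J)$, the MSI is not identifiable above rank $k$, and the HSI is not identifiable above $K/d$. If $K<k(d+1)$, then $F^\star$ equals $k+l/d^2$ in these units, which exceeds both. So for fixed sensors and large balanced images, there is an interval of ranks, of length proportional to $J$, on which fusion succeeds and neither image is identifiable.

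For elongated images, the bounds in (a) and (b) differ asymptotically by a factor of at most $k/(k-1-\eta)$. Some shape restriction is unavoidable. If $K\ge k(d+1)$ and $km=kJ-q/k$, then $F^\star\ge km+q/(2k)$, yet (b) gives failure for all $F>km$.

For the blind criterion we have the following.

**Theorem 3** *In the setting of Theorem 2, suppose that $K\ge k+3$ and $kI/(I+J)\le k-1-\eta$. The latter holds for every balanced format. Put*
$$F_B=\frac{IJ}{I+J}\min\{k,\ K/d\}.$$
*There is a constant $\gamma'=\gamma'(k,d,\eta)$ such that (3) recovers the SRI if $F\le F_B-\gamma'$. It fails if $F>F_B+k$.*

Thus, for large balanced images with $K\ge k(d+1)$, criterion (2) tolerates asymptotically $1+1/d$ times the rank that (3) does.

The constants $\gamma,\gamma'$ are not optimized. For a given format one should use the next statement, on which Theorem 2(a) rests.

**Theorem 4** *Let $K>k\ge3$, $2\le J/n\le I/m$ and $F\ge J+(k-1)n$. Let $\rho\ge3$ and $1\le s\le n$ be integers with*
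$$(k-2)s\le Q-\frac{\rho}{\rho-1}J.\tag{5}$$
*Put $h=1+\rho\lceil F/s\rceil$ and $\mu=m-h$. If $\mu\ge2$ and*
$$F+2k+2\le\min\Big\{\frac{(\mu+p)Q+\mu nl}{J},\ \ k\mu+\frac{pQ}{q}\Big\},\tag{6}$$
*then (2) recovers the SRI and its rank-one terms.*

The proofs are given in Section 6.

## 4. NUMERICAL EXAMPLES

We evaluate the bounds on the format used for illustration in [1]: a $600\times512\times8$ MSI and a $150\times128\times K$ HSI. The guarantee stated there, for $K=130$, is $F\le1024$. Substituting Theorem 1 gives $F\le1598$. Table 1 applies Theorem 4 with $\rho=3$ and $s=128$. The two "limit" columns are the parameter counts of Section 2, above which the single image is not identifiable.

**Table 1**: Rank bounds for criterion (2).

| $K$ | MSI limit | HSI limit | $h$ | Recovery up to | Failure above |
|---|---|---|---|---|---|
| 20 | 2198 | 1297 | 55 | **2241** | 2417 |
| 31 | 2198 | 1938 | 58 | **2354** | 2607 |
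| 130 | 2198 | 6147 | 61 | **2529** | 2762 |

For example, when $K=31$ and $2199\le F\le2354$, each image has infinitely many decompositions, but the pair has exactly one.

## 5. CONCLUSION

For balanced formats with $k\ge3$ and fixed $d\ge4$, we located the generic recovery threshold of coupled CPD fusion up to a bounded error, without assuming that either image is identifiable. We did the same for the blind criterion when $K\ge k+3$. We have not determined the exact integer thresholds, or the leading term for elongated images. Like the guarantees of [1], the results concern global minimizers for noiseless data.

## 6. APPENDIX: PROOFS

Generic ranks are computed over $\mathbb C$. A proper complex algebraic set meets the real parameter space in a null set, so generic statements hold almost surely. Generic uniqueness at one rank implies it at all smaller ranks, since the same generic terms can be appended to two competing solutions.

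Let $o$ be the origin of $\mathcal E$ and $L_j=\mathcal O(j\,o)$. Choose functions $\phi_1=1,\phi_2,\dots$ such that the first $j$ form a basis of $H^0(L_j)$. For $z\ne o$ put $\nu_j(z)=(\phi_1(z),\dots,\phi_j(z))$, and let $\nu_j'$ be its derivative in a local coordinate. We identify linear forms on $\mathbb C^j$ with $H^0(L_j)$. Note that $P_M\nu_K=\nu_k$.

### 6.1. One Block

For distinct points $z_1,\dots,z_r$ and nonzero $v_1,\dots,v_r\in\mathbb C^N$, let $E(v)\subset\mathcal O^N$ be the sheaf of sections $u$ with $v_f^Tu(z_f)=0$ for all $f$. It is a bundle of rank $N$ and degree $-r$.

**Lemma 1** *For general data, $E(v)$ is semistable if $r\ge N$. It is a direct sum of line bundles of degrees $0$ and $-1$ if $r\le N$.*

*Proof.* For $r\le N$, take the $v_f$ as part of a basis. For $r>N$, take a semistable bundle $V$ of rank $N$ and degree $r$. By (F2), $H^1(V(-z))=0$ for all $z$, so $V$ is globally generated. By generic transversality, $N$ general sections give a map $\mathcal O^N\to V$ whose determinant has $r$ simple zeros. The dual map identifies $V^*$ with some $E(v)$. Openness of semistability finishes the proof. ∎

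In a block of size $n_1\times n_2\times\kappa$, define the *$a$-, $b$- and $z$-variations* of term $f$ as
$$\mathbb C^{n_1}\otimes b_f\otimes\nu_\kappa(z_f),\qquad a_f\otimes\mathbb C^{n_2}\otimes\nu_\kappa(z_f),\qquad a_f\otimes b_f\otimes\nu'_\kappa(z_f).$$

**Lemma 2** *Let $\kappa\ge3$, and let $\mathcal A,\mathcal B$ be index sets of sizes $r_a,r_b$. Let $W$ be spanned by the $a$-variations for $f\in\mathcal A$, the $b$-variations for $f\in\mathcal B$, and the $z$-variations for $f\in\mathcal A\cap\mathcal B$. Assume $n_1r_a+n_2r_b\le n_1n_2\kappa$. Assume also that $r_ar_b=0$ or $n_2\le r_a\le(\kappa-1)n_2$. Then $\dim W=n_1r_a+n_2r_b$ for general $a_f,b_f,z_f$.*

*Proof.* General points of an irreducible spanning set are independent until they fill the space. Applied to $b_f\otimes\nu_\kappa(z_f)$ or to $a_f\otimes\nu_\kappa(z_f)$, this settles the case $r_ar_b=0$.

Otherwise, view a linear form on the block as an $n_1\times n_2$ matrix $H$ with entries in $H^0(L_\kappa)$. It annihilates $W$ exactly when
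$$H(z_f)b_f=0\ \ (f\in\mathcal A),\qquad a_f^TH(z_f)=0\ \ (f\in\mathcal B),\qquad a_f^TH'(z_f)b_f=0\ \ (f\in\mathcal A\cap\mathcal B).$$
In bases that begin with $a_f$ and $b_f$, these conditions say respectively that at $z_f$ the first column vanishes, the first row vanishes, and the corner entry vanishes twice. Hence $W^\perp=H^0(V)$, where
$$V=E\big((a_f)_{f\in\mathcal B}\big)\otimes E\big((b_f)_{f\in\mathcal A}\big)\otimes L_\kappa .$$
By Lemma 1 and (F1), $V$ is a direct sum of semistable bundles of slope at least $\kappa-r_a/n_2-\max\{1,r_b/n_1\}\ge0$. Translating all the $z_f$ by one general element of $\mathcal E$ has the same effect on cohomology as twisting $L_\kappa$ by a general line bundle of degree zero. So $H^1(V)=0$ for general data, by (F2). Thus $\dim W^\perp=\deg V=n_1n_2\kappa-n_1r_a-n_2r_b$. ∎

### 6.2. From the Curve to Unrestricted Spectra

The next lemma allows $m=I$, $n=J$ and $K=k$, which is the case of a single tensor.

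**Lemma 3** *Let $K\ge k\ge3$ and $F\ge J$. Let $\rho\ge3$ and $1\le s\le n$ satisfy (5) and $\rho+K\ge7$, and suppose $h=1+\rho\lceil F/s\rceil<m$. Delete $h$ of the first $m$ rows of the SRI. Let $T_f$ be the span of all three variations of term $f$, restricted to the remaining observed entries. If generically*
$$\dim\sum_fT_f=F(I-h+J),\tag{7}$$
*then the data (1) almost surely determine the rank-one terms of the SRI.*

*Proof.* Reserve one of the $h$ rows. Let $\Psi$ be the map from factors to data with this row omitted from both. The kernel of $d\Psi$ contains the $2F$-dimensional space of infinitesimal column rescalings. We first find a point where it contains nothing else.

Partition the terms into $\lceil F/s\rceil$ nonempty groups of size at most $s$. Give each group $S$ its own strip of $\rho$ rows among the other $h-1$ deleted rows. On that strip, set $a_f=\nu_\rho(z_f)$ for $f\in S$ and $a_f=0$ otherwise. Set $c_f=\nu_K(z_f)$, and take the $z_f$, $B$ and the other rows of $A$ general. Let $(\dot A,\dot B,\dot C)\in\ker d\Psi$. In Steps 1 and 2, the vectors $\dot a_e$ are restricted to the strip of a fixed group $S$.

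*Step 1: $\dot a_e\in\mathbb C\nu_\rho(z_e)$ for $e\notin S$.* Condition (5) and $F\ge J$ give $|S|<J$ and
$$1\le\frac{F-|S|}{J-|S|}<k-\frac{\rho}{\rho-1}.$$
Let $\bar B=\mathbb C^J/\langle b_f:f\in S\rangle$, and let $\bar b_e$ be the class of $b_e$ for $e\notin S$. Let $M$ be the kernel of $H^0(L_\rho)\otimes\mathcal O\to L_\rho$. Its fiber at $z$ is $\nu_\rho(z)^\perp$.

By Lemma 1, (F1) and (F3), the bundle $M\otimes E(\bar b)\otimes L_k$ is semistable of positive slope. Its $H^1$ vanishes, so evaluation at the pairs $(\bar b_e,z_e)$ gives a surjection
$$H^0(M\otimes\bar B^*\otimes L_k)\longrightarrow\bigoplus_{e\notin S}\nu_\rho(z_e)^\perp .$$
An element on the left is a linear form on the MSI strip. It kills $\mathbb C^\rho\otimes b_f\otimes\mathbb C^k$ for $f\in S$, and it kills $\nu_\rho(z)\otimes\mathbb C^J\otimes\nu_k(z)$ for all $z$. Hence it kills the contribution of every $f\in S$ to $d\Psi$. A term $e\notin S$ contributes only $\dot a_e\otimes b_e\otimes\nu_k(z_e)$. Surjectivity now proves the claim.

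*Step 2: $\dot c_f\in\langle\nu_K(z_f),\nu'_K(z_f)\rangle$ for $f\in S$.* Since $|S|\le n$, some linear form $\theta$ equals 1 on $P_2b_f$ and 0 on $P_2b_e$ for the other $e\in S$. Let $\psi\in H^0(L_K(-2z_f))$. By (F4), we can write $1\cdot\psi=\sum_i\varphi_i\psi_i$ with $\varphi_i\in H^0(L_\rho(-z_f))$ and $\psi_i\in H^0(L_K(-z_f))$. Apply the form
$$1\otimes\theta\otimes\psi-\sum_i\varphi_i\otimes\theta\otimes\psi_i$$
to the HSI strip.

This form kills $\nu_\rho(z)\otimes\mathbb C^n\otimes\nu_K(z)$ for all $z$. That removes all contributions of $\dot B$ and, by Step 1, all terms outside $S$. The choice of $\theta$ removes the other terms of $S$. The contribution of $\dot a_f$ vanishes because $\psi(z_f)=\psi_i(z_f)=0$. What remains is $\psi(\dot c_f)=0$. As $\psi$ was arbitrary, the claim follows.

*Step 3: the kernel consists of rescalings.* After subtracting rescalings, we have $\dot c_f\in\mathbb C\nu'_K(z_f)$ for every $f$. On the undeleted rows, term $f$ now contributes an element of $T_f$ that depends linearly on $I-h+J+1$ coefficients. By (7), the only relations among these contributions are the $F$ rescalings $(a_f,-b_f,0)$. Subtracting them gives $\dot B=0$ and $\dot C=0$. The matrices $b_f\otimes P_Mc_f$ are independent, since $F\le kJ$, so $\dot A=0$ too.

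*Step 4: global uniqueness.* By semicontinuity, the general fiber of $\Psi$ has dimension $2F$. It contains no point with a zero column, because sums of $F-1$ terms form a set of smaller dimension than the image. Every rescaling orbit in the fiber therefore has dimension $2F$, and there are finitely many orbits. Each orbit defines a space $U'=\langle b'_f\otimes P_Mc'_f\rangle$ of dimension at most $F$.

The reserved MSI slab is a general element of the true $F$-dimensional space $U=\langle b_f\otimes P_Mc_f\rangle$, and its coefficients do not enter $\Psi$. So, almost surely, it lies in none of the finitely many spaces $U'\ne U$. Every exact fit to the full data therefore has $U'=U$.

Condition (5) gives $Q\ge J+k-1$, that is, $F\le(J-1)(k-1)$. By (F5), after permuting and rescaling, $B'=B$ and $P_MC'=P_MC$. The MSI then gives $A'=A$. Finally, $F<hs\le mn$, so the matrices $P_1a_f\otimes P_2b_f$ are independent and the HSI gives $C'=C$. ∎

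### 6.3. Proof of Theorem 4

By Lemma 3, it suffices to prove (7) with $\mu$ HSI rows and $p$ further rows. The hypotheses give
$$kn+q\le F\le(k-1)J,\qquad J\le2q,\qquad \mu q\le pn.$$

*Step 1: allocating the terms.* Define
$$g=\begin{cases}0,&F\le nl,\\ q,&nl<F\le nl+J,\\ \lceil q(F-nl)/J\rceil,&F>nl+J,\end{cases}\qquad y_1=K-\frac{F-g}{n},\qquad y_2=k-\frac gq .$$
Then either $g=0$ or $q\le g\le(k-1)q$. Also $F-g\ge n$, because $F\ge J$. Direct calculation gives
$$ny_1+qy_2=Q+nl,\qquad y_1-y_2=\frac{J}{nq}\Big(g-\frac{q(F-nl)}J\Big).\tag{8}$$
In particular, $y_1\ge y_2\ge1$.

We seek integers $0\le t\le F_1\le F$ and $0\le p_1\le p$ such that
$$F_1\le\mu y_1,\qquad t\le\mu y_2-\delta,\qquad F_1-t\le\frac{p_1Q}q,\qquad F-F_1\le\frac{(p-p_1)Q}J.\tag{9}$$
Here $\delta=F/q$ in the first two cases, and $\delta=p_1=0$ in the third.

In the third case take $F_1=t=\min\{F,\lfloor\mu y_2\rfloor\}$. Only the last inequality of (9) needs proof, and only if $F_1<F$. Then $\mu<F$. Since $y_2>(Q+nl)/J-1/q$ and $F/q\le2k$, condition (6) gives
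$$F_1+\frac{pQ}J>\frac{\mu(Q+nl)+pQ}{J}-\frac Fq-1\ge F.$$

In the first two cases put $t_0=\lfloor\mu y_2-F/q\rfloor$. This is nonnegative because $\mu y_2\ge2(k-1)\ge F/q$. Set
$$p^*=\frac{\mu q(y_1-y_2)}Q,\quad p_1=\min\{p,\lfloor p^*\rfloor\},\quad t=\min\{F,t_0\},\quad F_1=\min\Big\{F,\ t_0+\Big\lfloor \frac{p_1Q}q\Big\rfloor\Big\}.$$
The first three inequalities of (9) are immediate. For the fourth, suppose $F_1<F$. If $p^*\le p$, then (8) and (6) give
$$F_1+\frac{(p-p_1)Q}J>\mu y_1+\frac{(p-p^*)Q}J-\frac{F+Q}q-2=\frac{\mu(Q+nl)+pQ}J-\frac{kJ}q-2\ge F.$$
If $p^*>p$, then $g=0$, since $g=q$ would give $p^*\le\mu qJ/(nQ)\le p$. In that case $F_1>k\mu+pQ/q-2k-2\ge F$, contrary to assumption. This proves (9).

*Step 2: degenerating into blocks.* Let $R_1$ be the $\mu$ HSI rows. Split the other rows into sets $R_2$ and $R_3$ of sizes $p_1$ and $p-p_1$. Let $a_f$ vanish on $R_3$ for $f\le F_1$, and on $R_1\cup R_2$ for $f>F_1$. Then $\sum T_f$ is the direct sum of a part supported on $R_3$, called block 3, and a part supported on $R_1\cup R_2$. By semicontinuity, their generic dimensions may be bounded below separately. The second part is spanned by all the $a$-variations and by the $b$- and $z$-variations for $f\le F_1$.

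Split the columns into the first $n$ and the last $q$. With $R_1$ and $R_2$, this gives blocks 11, 12, 21 and 22, where block 11 is the HSI. Multiply block 11 by $\varepsilon^{-4}$, which preserves dimensions, and substitute
$$a_f=(\varepsilon^{\alpha_f}a_f^1,\ a_f^2),\qquad b_f=(\varepsilon^{\beta_f}b_f^1,\ b_f^2).$$
Among the indices $f\le F_1$, take $\alpha_f=-1$ for $t$ of them and $\alpha_f=1$ for the others. Among all $F$ indices, take $\beta_f=5$ for $g$ of them, $\beta_f=-1$ for $\min\{kn,F-g\}$ of them, and $\beta_f=2$ for the others.

The tensor $a_f\otimes b_f$ now has orders $\alpha_f+\beta_f-4$, $\alpha_f$, $\beta_f$ and $0$ in the four blocks. As $\varepsilon\to0$, the leading coefficient of each variation is the corresponding variation in a single block:

| Variation | Block of the leading coefficient |
|---|---|
| $a$, rows $R_1$ | 12 if $\beta_f=5$; otherwise 11 |
| $a$, rows $R_2$ | 21 if $\beta_f=-1$; otherwise 22 |
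| $b$, first $n$ columns | 11 |
| $b$, last $q$ columns | 12 if $\alpha_f=-1$; otherwise 22 |
| $z$ | 12 if $(\alpha_f,\beta_f)=(-1,5)$; 22 if $(1,5)$; otherwise 11 |

A term with both $a$- and $b$-variations in a block also has its $z$-variation there, with one exception: $(\alpha_f,\beta_f)=(1,2)$ in block 22. For such an exceptional term, $T_f$ also contains
$$\big[(\varepsilon a_f^1,0)\otimes b_f-a_f\otimes(\varepsilon^2b_f^1,0)\big]\otimes c_f=\big[\varepsilon\,a_f^1\otimes b_f^2-\varepsilon^2a_f^2\otimes b_f^1\big]\otimes c_f .$$
Its leading coefficient is the extra vector $a_f^1\otimes b_f^2\otimes\nu_k(z_f)$ in block 12. The term contributes nothing else to that block.

*Step 3: counting.* The blocks have the following parameters. Blocks without rows are omitted.

| Block | Size | $r_a$ | $r_b$ |
|---|---|---|---|
| 11 | $\mu\times n\times K$ | $F-g$ | $F_1$ |
| 12 | $\mu\times q\times k$ | $g$ | $t$ |
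| 21 | $p_1\times n\times k$ | $kn$ | $0$ |
| 22 | $p_1\times q\times k$ | $F-kn$ | $F_1-t$ |
| 3 | $(p-p_1)\times J\times k$ | $F$ | $F-F_1$ |

Each block satisfies the hypotheses of Lemma 2. The dimension inequalities follow from (9), and block 21 has equality. The conditions on $r_a$ follow from the bounds on $g$, from $y_1\ge1$, and from $kn+q\le F\le(k-1)J$.

Exceptional terms occur only if $p_1>0$. In that case $\delta=F/q$, so at least $F$ dimensions of block 12 are unused. The extra vectors are general points of an irreducible set that spans this block, so each adds one dimension. This replaces the one dimension that each exceptional term lacks in block 22.

The total dimension is therefore $\sum(n_1r_a+n_2r_b)=F(\mu+p+J)$. Independent leading coefficients come from vectors that are independent for small $\varepsilon\ne0$. Since $\dim T_f\le\mu+p+J$, this proves (7). ∎

### 6.4. Proof of Theorem 2

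**Lemma 4** *For $k\ge3$ and $0<\eta\le1/2$ there is an integer $\gamma_0(k,\eta)$ with the following property. For $I\ge J$, a generic $I\times J\times k$ tensor of rank $F$ has a unique CPD whenever $F\le\Gamma_0-\gamma_0$, where $\Gamma_0=\min\{kIJ/(I+J),(k-1-\eta)J\}$.*

*Proof.* Put
$$\rho=1+\lceil2/\eta\rceil,\qquad s_0=\lfloor\eta J/(2k)\rfloor,\qquad h_0=1+\rho\lceil4k^2/\eta\rceil,\qquad\gamma_0=k(2kh_0+2).$$
If $J\ge2k/\eta$ and $F\le(k-1-\eta)J$, then $s_0\ge\eta J/(4k)$. Hence $F/s_0\le4k^2/\eta$, and (5) holds for every $s\le s_0$.

The claim is empty unless $J\ge2kh_0+2$. In that case it suffices to treat $F=\lfloor\Gamma_0\rfloor-kh_0$, which is at least $J$ because $\Gamma_0\ge3J/2$. With $s=s_0$ we have $h\le h_0$ and
$$IQ-FJ\ge kh_0(I+J)\ge hQ.$$
So Lemma 2 applies to the $(I-h)\times J\times k$ block with $\mathcal A=\mathcal B=\{1,\dots,F\}$. This gives (7), and Lemma 3 gives uniqueness. ∎

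*Proof of (a).* Keep these constants. Put $\gamma=\gamma_0+k(h_0+1)$ and $\Gamma=\min\{F^\star,(k-1-\eta)J\}$.

If $F\le\Gamma_0-\gamma_0$, the MSI has a unique CPD. Since $F\le mn$, the HSI then determines $C$ linearly, as in [2]. Because $\Gamma-\Gamma_0\le kn$, this settles all formats with $n\le(h_0+1)d$.

Now let $n>(h_0+1)d$ and $F>\Gamma_0-\gamma_0$. It suffices to prove uniqueness with $F$ replaced by $F+\gamma_0$. After this replacement,
$$J+(k-1)n\le kJ/2\le\Gamma_0<F\le\Gamma-k(h_0+1)d .$$
Take $s=\min\{n,s_0\}$. Then (5) holds and $h\le h_0d$. Hence $\mu\ge2$ and $F^\star-F\ge k(h+2)$.

Let $l'=\min\{l,kd\}$, so that $Q+nl'\le2kJ$. By (4),
$$(\mu+p)Q+\mu nl-FJ\ge(I+J)(F^\star-F)-h(Q+nl')\ge4kJ,$$
$$k\mu q+pQ-Fq\ge(p+q)(F^\star-F)-khq\ge4kq .$$
These inequalities imply (6), so Theorem 4 applies. ∎

*Proof of (b).* At a generic real point, the data map has locally constant rank. Every kernel vector of its differential is therefore tangent to a real curve of exact fits. It suffices to find a kernel vector that changes the SRI. Such a vector persists at larger ranks by padding with zeros.

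If $F=mn+1$, the matrices $P_1a_f\otimes P_2b_f$ satisfy a linear relation, while the $a_f\otimes b_f$ are independent. Adding its coefficients to the last row of $C$ changes the SRI but not the data.

Next consider nonzero kernel vectors with $P_1\dot A=0$, $P_2\dot B=0$ and $\dot C=0$. The equations defining them do not involve the last row of $C$. Moreover, some $\dot a_f\otimes b_f+a_f\otimes\dot b_f$ is nonzero, because $P_1a_f\ne0$ and $P_2b_f\ne0$. So such a vector changes the last band of the SRI for almost every last row of $C$. One exists in each of the following cases.

- If $F>kJ$, use a relation among the $b_f\otimes P_Mc_f$ as the last row of $\dot A$.
- If $F(p+q)>k(IJ-mn)$, there are more unknowns than equations.
- Suppose $F>km$ and $0\le Q<q/k$. Choose $w\ne0$ with $\sum w_fP_1a_f\otimes P_Mc_f=0$. The space $U=\langle b_f\otimes P_Mc_f\rangle$ has codimension $Q$, so some nonzero $v\in\ker P_2$ has $v\otimes\mathbb R^k\subset U$. Setting $\dot b_f=w_fv$ changes the MSI by an element of $\ker P_1\otimes U$. A suitable $\dot A$ with $P_1\dot A=0$ cancels this change.

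It remains to treat $F=\lfloor(kIJ+lmn)/(I+J)\rfloor+1$, where we may assume $F\le kJ$. Then $J\le F\le(K-1)J$. Also $F(I+J)\le KIJ$, because $I+J\le IJ-mn$. By Lemma 2, the differential of the map from factors to the SRI has generic rank at least $F(I+J)$. This exceeds the number $kIJ+lmn$ of observed entries, so some kernel vector of the data map changes the SRI. ∎

### 6.5. Proof of Theorem 3

*Recovery.* Put $\kappa=\min\{K,kd\}$. Then $F_B=\kappa mn/(m+n)$, and the shape hypothesis gives $\kappa m/(m+n)\le\kappa-1-\eta$. Take $\gamma'=\max_{k\le j\le kd}\gamma_0(j,\eta)$.

By Lemma 4, the MSI has a unique CPD, and so do the first $\kappa$ bands of the HSI. The latter forces the $P_1a_f\otimes P_2b_f$ to be independent, so the whole HSI has a unique CPD. After reordering, any exact fit thus has $c'_f=\lambda_fc_f$ with $\lambda_f\ne0$. The vectors $P_Mc_f$ are pairwise nonparallel, so the MSI terms appear in the same order. Hence $\lambda_fa'_f\otimes b'_f=a_f\otimes b_f$, and the SRI is recovered.

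*Failure.* Suppose first that $K\ge kd$. Then $F>F_B+k$ gives $F(I+J-1)>kIJ$. So there is a relation
$$\sum_f(\dot a_f\otimes b_f+a_f\otimes\dot b_f)\otimes P_Mc_f=0$$
with a nonzero summand. As above, it almost surely changes the last band of the SRI. The constant-rank argument, applied to $(A,B,C)\mapsto(\underline Y_M,C)$ with $\tilde A,\tilde B$ fixed, gives failure.

Now let $K<kd$. It suffices to treat $F=\lfloor Kmn/(m+n)\rfloor$. If $F>mn$, then (2) fails, and therefore so does (3). So assume $F\le mn$. The shape hypothesis gives $m+n\le kn$, hence $n\le m\le F\le(K-1)n$.

Apply Lemma 2 to the HSI and drop the $F$ $z$-variations. The variations of $\tilde A$ and $\tilde B$ then generically span a space of codimension less than $m+n+F\le3F\le lF$. They can therefore cancel the effect on the HSI of some $\dot C\ne0$ with $P_M\dot C=0$. This $\dot C$ changes the SRI, because the $a_f\otimes b_f$ are independent. The constant-rank argument, applied to $(\tilde A,\tilde B,C)\mapsto(\underline Y_H,P_MC)$ with $A,B$ fixed, gives failure. ∎
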